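# The Value of the Observation Time in Rumor Source Detection: Optimal Accuracy and Confidence Sets on Uniform Random Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A snapshot of a rumor records who is infected, and a clock may also record how long the rumor has been spreading. On infinite regular trees with exponential delays, the clock is known to be of no help in finding the source. How much is it worth on an irregular network? We answer this for a uniformly random labelled tree on $n$ nodes with a uniformly random source, observed when $N\le\theta n$ nodes are infected, for fixed $\theta<1$. The delays are independent with a known log-concave density, such as the exponential, and probabilities are averaged over the tree. The best probability of naming the source is $\Theta(N^{-3/4})$ without the time and $\Theta(N^{-3/4}\log N)$ with it. A confidence set of any fixed level needs $\Theta(N)$ nodes without the time and only $\Theta(N^{3/4})$ with it. More generally, we determine the optimal top-$k$ accuracy up to constant factors for every $k$ in both settings. A linear-time message-passing algorithm attains these orders.

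## I. Introduction

When a false story or a computer virus is noticed, an investigator can often list the affected users long before their contacts can be reconstructed. The age of the outbreak is sometimes available too, for instance when a story reacts to a dated event. It is a single number, while the snapshot may contain millions of nodes, so it is not obvious that it can change what is learned about the origin.

### A. Source Detection Problem

Shah and Zaman [1] formulated source detection under the susceptible-infected (SI) model and showed that rumor centrality gives the maximum likelihood (ML) estimator on regular trees. Its detection probability vanishes on the line and stays positive on regular trees of degree at least three. It tends to one on trees of polynomial growth whose branches at the source satisfy a regularity condition. They later treated expanding random trees [2]. On regular trees of degree at least three, confidence sets of bounded size exist [3], and their optimal size is studied in [4]. Other approaches use the Jordan center [5], correct for irregular nodes [6], or construct valid confidence sets on general networks [7].

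These works do not give the optimal accuracy on a uniform random tree. Such a tree is critical: it has many leaves, and a typical node lies in a side branch that the rumor soon fills. Root estimation in critical trees [8] concerns the shape of the tree itself, with no spreading process. Source localization from the trace of a random walk is studied in [9].

### B. Observation Time Problem

Yu and Tan [10] put the observation time $T$ into the likelihood and evaluate it through the boundary of the rumor graph. They prove that likelihood ratios on regular trees do not depend on $T$, and argue that $T$ should improve detection on irregular networks. One of their two synthetic benchmarks draws a uniform random tree, infects a prescribed number of nodes, and records the time taken.

Their experiments compare particular estimators, so they cannot separate the value of the time from the quality of the method. We ask the underlying question. *On this benchmark, how much better is the best estimator that knows $T$ than the best estimator that does not?* To our knowledge, neither optimum has been determined before.

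### C. Our Approach and Main Contributions

We work with a uniform random tree, a uniform source, independent log-concave delays of known law, and an infected fraction bounded away from one. Our contributions in this setting are as follows.

- We determine the order of the optimal top-$k$ accuracy, with and without $T$, for all $k$. For a single guess, the time is worth a factor of order $\log N$. In particular, rumor centrality, the Jordan center and the distance center all fall short of the timed optimum by an unbounded factor.
- We show that the time reduces the optimal size of a confidence set from order $N$ to order $N^{3/4}$.
- We give a linear-time algorithm that attains these orders. Like the method of [10], it compares $T$ with distances to the rumor boundary.

Section II defines the model. Section III states the theorems and the algorithm, and Section IV presents the tools behind them. Section V discusses limitations, and Section VI concludes. Proofs are in the Appendix.

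## II. System Model

### A. Rumor Spreading Model

The network $G$ is uniform among the $n^{n-2}$ trees on $\{1,\dots,n\}$, and the source $v^\star$ is an independent uniform node. The edges carry independent delays $\tau_e$ with a common log-concave density on $(0,\infty)$, of mean $1$ and variance $\sigma^2$. Exponential delays give the SI model of [1], [10], and Erlang delays are also covered.

We write $d(u,v)$ for the hop distance, $B(v,r)$ for its balls, and $d_\tau(u,v)$ for the total delay on the path from $u$ to $v$. Node $u$ is infected at time $d_\tau(v^\star,u)$. A *branch* at $w$ is a component of $G-w$. Its *length* is the largest distance from $w$ to one of its nodes.

Fix $\theta<1$ and let $2\le N\le\theta n$. The snapshot $S$ is the set of the first $N$ infected nodes, and it induces the rumor graph $G_N$. The *boundary* $\mathcal B$ is the set of nodes outside $S$ with a neighbor in $S$.

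The observation time $T$ is the time of the $N$th infection. All statements and proofs also apply if $T$ is instead the time of the $(N+1)$st infection, which is the moment at which the snapshot expires.

### B. Rumor Source Estimator

An estimator knows the model, may be randomized, and outputs a list $\mathcal L$ of at most $k$ nodes. It is *untimed* if it sees $(G,S)$ and *timed* if it sees $(G,S,T)$. Let
$$
\alpha_k=\sup_{\text{untimed}}\mathbb P(v^\star\in\mathcal L),\qquad \alpha_k^T=\sup_{\text{timed}}\mathbb P(v^\star\in\mathcal L).
$$
The probabilities include the choice of $G$.

Positive constants $c,C$ may change from line to line and, unless stated otherwise, depend only on $\theta$ and the delay law. We write $f\asymp g$ for $cg\le f\le Cg$.

## III. Rumor Source Detector for Random Trees

### A. Optimal Detection Probability

**Theorem 1.** *In the model of Section II, uniformly over $2\le N\le\theta n$ and $1\le k\le N$,*
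$$
\alpha_k\asymp\min\Big\{\frac{k}{N^{3/4}},\sqrt{\frac kN}\Big\},\qquad
\alpha_k^T\asymp x\log\frac ex,\quad\text{where } x=\min\Big\{1,\frac{k}{N^{3/4}}\Big\}.
\tag{1}
$$

Table I lists the three regimes. The ratio $\alpha_k^T/\alpha_k$ has order $\log N$ for short lists and reaches order $N^{1/8}$ at $k=N^{3/4}$.

**Table I.** Order of the optimal top-$k$ accuracy.

| List size | Without $T$ | With $T$ |
|---|---|---|
| $1\le k\le N^{1/2}$ | $kN^{-3/4}$ | $kN^{-3/4}\log N$ |
| $N^{1/2}\le k\le N^{3/4}$ | $\sqrt{k/N}$ | $kN^{-3/4}\log(eN^{3/4}/k)$ |
| $N^{3/4}\le k\le N$ | $\sqrt{k/N}$ | $1$ |

**Theorem 2.** *In the same model, fix $\beta\in(0,1)$. The least $k$ with $\alpha_k\ge\beta$ is of order $N$, and the least $k$ with $\alpha_k^T\ge\beta$ is of order $N^{3/4}$. The constants may also depend on $\beta$.*

Theorem 1 also evaluates the exact ML estimator of [10]. That estimator maximizes $P(G_N\mid v,t)$, the probability that the rumor graph at time $t$ is $G_N$ when $v$ is the source. Take exponential delays and let $T$ be the time of the $(N+1)$st infection. Given $G$ and $v^\star=v$, the density of $(S,T)$ is $|\mathcal B|\,P(G_N\mid v,T)$. The estimator is therefore optimal for $k=1$, and its accuracy is of order $N^{-3/4}\log N$.

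The exponents have an informal explanation. The snapshot has radius about $N^{1/2}$, so arrival times fluctuate by about $N^{1/4}$. The rumor typically starts in a side branch, fills it, and continues along a few long paths. The snapshot locates the point of entry to these paths within $N^{1/4}$, but hides the depth of the source in its branch. The time reveals this depth within $N^{1/4}$. A stretch of $N^{1/4}$ nodes on a long path carries a branch of length $mN^{1/4}$ with probability about $1/m$, and the sum over $m$ produces the logarithm.

### B. Message-Passing Algorithm

The source should be at nearly the same distance from all boundary nodes, and that distance should be close to $T$. Algorithm 1 keeps the nodes that pass these tests.

> **Algorithm 1: Boundary Distance Test**
>
> *Input:* the subtree on $S\cup\mathcal B$, the list size $k$, a constant $A$, and $T$ if available.
>
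> 1. Set $\Delta=AN^{1/4}$ and $h^*=\max\{N^{1/4},\sqrt k\}$.
> 2. For each $u\in S$, compute $d^-(u)=\min_{b\in\mathcal B}d(u,b)$ and $d^+(u)=\max_{b\in\mathcal B}d(u,b)$.
> 3. If $T$ is available, keep $\mathcal C^T=\{u\in S:\ T-\Delta\le d^-(u)\le d^+(u)\le T+\Delta\}$.
> 4. Otherwise keep $\mathcal C=\{u\in S:\ d^+(u)-d^-(u)\le2\Delta,\ \ d^+(u)\le\min_S d^++h^*+2\Delta\}$.
> 5. Return $k$ of the kept nodes uniformly at random, or all of them if there are fewer.

Step 2 takes one bottom-up and one top-down pass. The message on a directed edge holds the least and greatest distances to boundary nodes behind it, and each node stores its two best incoming values of each kind. The running time is $O(N+|\mathcal B|)$.

**Proposition 1.** *For every sufficiently large fixed $A$ and all sufficiently large $N$, Algorithm 1 attains both orders in (1), with constants that may depend on $A$.*

## IV. Evaluation of the Graph Boundary on Random Trees

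### A. Sources That Cannot Be Separated

Once a region is fully infected, the source influences the observation only through the arrival times at the exits of that region. We use regions with at most two exits.

**Definition 1.** A *one-terminal piece* is a union $Q$ of branches at a node $a$. A *two-terminal piece* is the component $Q$ of $G-\{a,b\}$ lying between nodes $a,b$ at distance $\ell\ge2$. For $v\in Q$, put $s(v)=d(v,a)$. With two terminals, let $j(v)$ be the distance from $a$ to the node of the $a$–$b$ path nearest to $v$.

An *untimed cell* is any subset of a one-terminal piece, or a subset of a two-terminal piece on which $j\le\ell/2$ and $\lfloor j/\sqrt\ell\rfloor$ is constant. A *timed cell* is an untimed cell on which $\lfloor\sqrt s\rfloor$ is constant.

Let $\rho(v)$ be the least $r$ with $|B(v,r)|\ge N$. For source $v$, let $\mathcal E_v$ be the event that all nodes of $B(v,\rho(v)/8)$ are among the first $N-1$ infected. Given an estimator, put
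$$
\pi(v)=\mathbb P(v\in\mathcal L,\ \mathcal E_v\mid G,\ v^\star=v).
$$

**Lemma 1.** *Let $W$ be a timed (respectively, untimed) cell of a piece $Q$, with $Q\subseteq B(v,\rho(v)/8)$ for every $v\in W$. Then every timed (respectively, untimed) estimator satisfies $\sum_{v\in W}\pi(v)\le Ck$.*

### B. Counting Paths and Branches

Let $\mathcal T$ be a Galton–Watson tree with Poisson(1) offspring. We use the following classical facts [11], [12]. Its generation sizes satisfy $\mathbb EZ_i=1$ and $\mathbb EZ_i^2=i+1$. Its height satisfies $\mathbb P(\mathrm{ht}\,\mathcal T\ge h)\le C/(h+1)$. For independent copies and $s\ge m$,
$$
\mathbb P\Big(\sum_{i=1}^m|\mathcal T_i|=s\Big)=\frac ms\,\frac{e^{-s}s^{s-m}}{(s-m)!}\le Cms^{-3/2},
\qquad \mathbb P(|\mathcal T|=s)\ge cs^{-3/2}.
\tag{2}
$$

An *embedding* of a finite tree $H$ is an injective homomorphism $\phi:H\to G$. Deleting the edges of $\phi(H)$ leaves a tree $t_x$ rooted at $\phi(x)$ for each node $x$ of $H$. The next lemma is a form of the standard correspondence between labelled trees and Poisson branching processes [12].

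**Lemma 2.** *Let $\kappa_n=n!\,e^nn^{2-n}\asymp n^{5/2}$. For independent copies $\mathcal T_x$ and every nonnegative function $F$ of rooted isomorphism types,*
$$
\mathbb E\sum_\phi F\big((t_x)_x\big)=\kappa_n\,\mathbb E\Big[F\big((\mathcal T_x)_x\big);\ \sum_x|\mathcal T_x|=n\Big].
$$

Given a scale $R\ge1$, call a node $w$ *heavy* if $|B(w,100R)|\ge N$, and put $\omega_R=\min\{1,R^2/N\}$. A *pattern* consists of a path of prescribed length at most $R$ and $p\le4$ distinct branches. Each branch is at a prescribed end of the path and is disjoint from the path. The branches must have lengths at least $h_1,\dots,h_p\in\{1,\dots,R\}$, respectively.

**Lemma 3.** *For $r\ge1$ we have $\mathbb P(\rho(v^\star)\le r)\le Cr^2/N$. The expected number of occurrences of a pattern whose path contains a heavy node is at most*
$$
\frac{CnR\,\omega_R}{h_1\cdots h_p}.
$$

Lemmas 1 and 3 give the converse to Proposition 1.

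**Proposition 2.** *For all sufficiently large $N$, the upper bounds in (1) hold.*

Together the two propositions prove Theorem 1, since bounded $N$ is covered by guessing uniformly in $S$.

### C. Fluctuations of Arrival Times

The analysis of Algorithm 1 needs control of all arrival times at once. The following bound is a weak form of known results on critical branching random walks [13]. We include a short proof for our delays.

**Lemma 4.** *Put independent delays on $\mathcal T$, with root $o$. For $x>0$,*
$$
\mathbb P\Big(\max_{u\in\mathcal T}|d_\tau(o,u)-d(o,u)|>x\Big)\le C/x^2 .
$$

## V. Further Discussions

### A. Limitations

Our results give orders of magnitude averaged over the tree. The constants in the lower bounds are small, and we make no numerical claim for the network sizes simulated in [10]. The timed algorithm needs the mean delay in order to compare time with distance. Some restriction such as $N\le\theta n$ is necessary, because a fully infected network gives untimed accuracy $k/n$.

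### B. Extensions

It remains open whether $\alpha_1^TN^{3/4}/\log N$ converges. We also do not know whether the starlike tree approximation of [10] retains the logarithmic gain of the exact likelihood. Lemma 1 holds on every finite tree, so it may help with other critical tree models.

## VI. Conclusion

On uniform random trees with log-concave delays and an infected fraction bounded away from one, the observation time changes the order of optimal source detection. It improves a single guess by a logarithmic factor and shrinks a confidence set by a factor of order $N^{1/4}$. Both gains are obtained by comparing the time with distances to the rumor boundary.

## Appendix

### A. Proof of Lemma 1

Condition on the estimator's random seed, and let it return the empty list on impossible inputs. We first treat two terminals. Put
$$
X=d_\tau(v,a),\qquad Y=d_\tau(v,b)-d_\tau(v,a),
$$
and let $\tau'$ denote the delays on edges with no end in $Q$. The pair $(X,Y)$ is independent of $\tau'$.

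A node $u\notin Q$ is infected at time $X+d_\tau(a,u)$ or $X+Y+d_\tau(b,u)$, according to its side of $Q$. The last term in each expression depends only on $\tau'$. On $\mathcal E_v$, the set $S$ consists of $Q$ and the $N-|Q|\ge1$ earliest nodes outside $Q$. Hence there are maps $\Psi,\Phi$, not depending on $v$, such that
$$
S=\Psi(Y,\tau'),\qquad T=X+\Phi(Y,\tau')\qquad\text{on }\mathcal E_v .
$$
Let $p_v$ be the density of $(X,Y)$. A timed estimator lists at most $k$ nodes for each value of $(X,Y,\tau')$, so
$$
\sum_{v\in W}\pi(v)\le k\iint\max_{v\in W}p_v(x,y)\,dx\,dy .
\tag{3}
$$

The pair $(X,Y)$ has mean $(s,\ell-2j)$, variances $\sigma^2s$ and $\sigma^2\ell$, and covariance $-\sigma^2j$. Its squared correlation is $j^2/(s\ell)\le1/2$. It is a linear image of a log-concave vector, so its density is log-concave [14].

In dimensions one and two, every log-concave density with mean zero and identity covariance is at most $Ce^{-c\|z\|}$, with absolute constants [15, Theorem 5(a)]. Therefore
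$$
p_v(x,y)\le\frac{C}{\sqrt{s\ell}}\exp\Big(-c\frac{|x-s|}{\sqrt s}-c\frac{|y-\ell+2j|}{\sqrt\ell}\Big).
$$
Within a timed cell, $s$ varies by $O(\sqrt s)$ and by a factor of at most $4$, while $j$ varies by at most $\sqrt\ell$. The integral in (3) is thus bounded.

For an untimed estimator, apply the same argument to $Y$ alone. With one terminal there is no $Y$. In that case, apply the argument to $X$ for a timed estimator, and note for an untimed estimator that $S$ is a function of $\tau'$ on $\mathcal E_v$. ∎

### B. Proof of Lemma 2

A rooted tree $t$ satisfies $\mathbb P(\mathcal T\cong t)=e^{-|t|}/|\mathrm{Aut}\,t|$. For prescribed types $(t_x)$ of total size $n$, there are $n!/\prod_x|\mathrm{Aut}\,t_x|$ pairs $(G,\phi)$ with these types. Divide by $n^{n-2}$ and sum over types. ∎

### C. Proof of Lemma 3

Let $H$ be a tree with $p\le4$ marked nodes $y_i$. We claim that the expected number of embeddings with $\mathrm{ht}\,t_{y_i}\ge h_i-1$ for all $i$ is at most
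$$
Cn\,\frac{|H|+\sum_ih_i}{\prod_ih_i}.
\tag{4}
$$
In Lemma 2, group the trees into the $p$ marked trees and the forest of all unmarked trees. Some group has at least $n/5$ nodes. Drop its height requirement, if it has one, and condition on the other groups. By (2), it has exactly the missing size with probability at most $Cn^{-3/2}$ if it is a marked tree, and at most $C|H|n^{-3/2}$ otherwise. Each remaining height requirement has probability at most $C/h_i$. Summing over the groups proves (4).

Taking $H$ to be a path with no marks and summing over its length gives $\mathbb E|B(v^\star,r)|\le Cr^2$. Markov's inequality gives the first assertion.

To encode a pattern, add to its path one marked leaf for the first node of each branch. Then (4) is at most $CnR/\prod_ih_i$.

For an occurrence with a heavy node, at least $N$ nodes $u$ have depth at most $100R$ in the trees $t_x$. A pair $(\phi,u)$, with $u$ at depth $m$ in $t_x$, is an embedding of $H$ with a path of length $m$ added at $x$. Apply (4) to this larger tree, dropping the height requirement at $x$ if $x$ is marked. Summing over $m$ and $x$, the expected number of pairs is at most
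$$
\frac{CnR}{\prod_ih_i}\cdot R\Big(|H|+\sum_ih_i\Big)\le\frac{CnR^3}{\prod_ih_i}.
$$
Divide by $N$ and take the smaller of the two bounds. ∎

### D. Proof of Lemma 4

Let $\zeta$ be $\tau-1$ or $1-\tau$. Let $f_m(x)$ be the probability that the sum of the $\zeta$'s along some path from the root, of length at most $m$, exceeds $x$. For $x\ge0$ we have $f_0(x)=0$ and
$$
f_{m+1}(x)=1-\exp\big(-\mathbb Ef_m(x-\zeta)\big).
$$
For $a\ge1$, set $\bar f(x)=1$ if $x\le a$ and $\bar f(x)=a^2/x^2$ otherwise. We show by induction that $f_m\le\bar f$ when $a$ is large.

Let $x>a$ and $y=a^2/x^2$. For $|z|\le1/2$ we have $(1-z)^{-2}\le1+2z+Cz^2$, and the right side is nonnegative for all $z$ if $C\ge1$. Since $\zeta$ has mean zero and a finite fourth moment,
$$
\mathbb E\bar f(x-\zeta)\le\mathbb P(|\zeta|>x/2)+y(1+C/x^2)\le y+Cy^2/a^2 .
$$
Also $1-e^{-y}\le y-y^2/3$ on $[0,1]$. Thus $f_{m+1}(x)\le y$ once $a^2\ge3C$. Let $m\to\infty$ and add the bounds for the two signs. ∎

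### E. Proof of Proposition 2

*Step 1: Reduction to one scale.* By Lemma 3, the event $\rho(v^\star)<N^{1/8}$ has probability at most $CN^{-3/4}$.

Suppose that $\rho=\rho(v)\ge N^{1/8}$. The ball $B(v,\rho-1)$ has fewer than $N$ nodes, so the rumor leaves it by the $N$th infection. If $\mathcal E_v$ fails, then either a node at distance $\rho-1$ is infected by time $\rho/2$, or a node within distance $\rho/8$ is infected after time $\rho/2$. Log-concave delays have an exponential moment, so Chernoff bounds give
$$
\mathbb P(\mathcal E_v^c\mid G,v^\star=v)\le Ne^{-c\rho}\le CN^{-3/4}.
$$
For $R=1,2,4,\dots$, put $U_R=\{v:48R\le\rho(v)<96R\}$. We have shown that
$$
\mathbb P(v^\star\in\mathcal L)\le CN^{-3/4}+\sum_R\Sigma_R,\qquad \Sigma_R=\frac1n\,\mathbb E\sum_{v\in U_R}\pi(v).
\tag{5}
$$

*Step 2: Cutting the tree into pieces.* Fix $R$ and suppose $U_R\ne\emptyset$. Let $K$ be the set of nodes with at least two branches of length at least $R$.

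Given two nodes of $K$, each has such a branch avoiding the other. Hence $K$ is a subtree, and a branch at a node of $K$ that meets $K$ has length greater than $R$. A branch at a node of $K$ that misses $K$ has length at most $R$, since otherwise its first node would lie in $K$. Let $w(v)$ be the node of $K$ nearest to $v$, and put $h(v)=d(v,K)\le R$.

Call a node a *fork* if it has degree at least three in $K$. Choose $o\in K$ by a fixed rule, and choose an independent uniform residue $\xi$ modulo $R$. Let $\Lambda$ consist of the forks and the nodes $w\in K$ with $d(o,w)\equiv\xi\pmod R$. Since $G$ contains a path of length $48R$, the subtree $K$ contains one of length $46R$, and $\Lambda\ne\emptyset$.

Each component of $K-\Lambda$ is a path with at most two neighbors in $\Lambda$. On it, the distance from $o$ takes at most $R-1$ values, each at most twice, so it has at most $2R-2$ nodes.

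Consequently, each component of $G-\Lambda$ has one or two neighbors in $\Lambda$. Those with two are two-terminal pieces with $\ell\le2R$, and they meet $K$ exactly in the interior of the path between their terminals. For each $a\in\Lambda$, merge the components adjacent only to $a$ into a one-terminal piece.

Every node of a piece is within $3R$ of its terminals. If a piece meets $U_R$, its terminals are therefore heavy, and Lemma 1 applies to its sources in $U_R$. In a two-terminal piece, assign each source to a nearest terminal, which plays the role of $a$. Then $j\le\ell/2\le R$ and $s=j+h$.

*Step 3: Three counts.* Expectations below include $\xi$, which does not affect $\Sigma_R$. Define:

- $M$, the number of pairs consisting of a heavy node of $\Lambda$ and an edge of $K$ at it;
- $M_{j,h}$, the number of pairs $(a,w)$ in which $a$ is a heavy terminal of a two-terminal piece, $w$ is an interior node of its path with $d(a,w)=j$, and $w$ has a branch of length at least $h$ that misses $K$;
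- $V_i$, the number of $v\in U_R$ in two-terminal pieces with $h(v)=i$.

For $1\le j,h\le R$ and $0\le i\le R$, Lemma 3 gives
$$
\mathbb EM\le\frac{Cn\omega_R}{R^2},\qquad
\mathbb EM_{j,h}\le\frac{Cn\omega_R}{R^2h},\qquad
\mathbb EV_i\le\frac{Cn\omega_R}{R}.
\tag{6}
$$
Here are the patterns, where "long" means of length at least $R$.

For $M$, a fork has three long branches, the first of which we take through the given edge. Any other node of $K$ has two long branches and at most two edges in $K$, and it lies in $\Lambda$ with probability $1/R$.

For $M_{j,h}$, use the path from $a$ to $w$. At $w$ there is a long branch toward the other terminal, and another branch of length at least $h$. At $a$ there are two long branches avoiding $w$ if $a$ is a fork. Otherwise there is at least one, and we again gain the factor $1/R$.

For $V_i$, use the path from $v$ to $w(v)$ and the two branches at $w(v)$ that meet $K$.

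*Step 4: Untimed estimators.* The number of nodes of $\Lambda\cap U_R$ and the number of pieces meeting $U_R$ are both $O(M)$. Each piece is covered by $O(\sqrt R)$ untimed cells. Lemma 1 and (6) give
$$
\Sigma_R\le C\omega_R\,k/R^{3/2}.
\tag{7}
$$
We also claim that
$$
\Sigma_R\le C\omega_R\sqrt k/R.
\tag{8}
$$
For $k>R^2$, this follows from $\mathbb E|U_R|\le Cn\omega_R$, which is given by Lemma 3.

For $k\le R^2$, put $h_0=\lceil\sqrt k\rceil$. Nodes of $\Lambda$ and one-terminal pieces contribute at most $C\omega_Rk/R^2$. In two-terminal pieces, sources with $h<h_0$ contribute at most $C\omega_Rh_0/R$ by the bound on $V_i$. Group the other sources by $w(v)$. Each group is an untimed cell with the single terminal $w(v)$, and there are at most $\sum_{j\le R}M_{j,h_0}$ groups. They contribute at most $C\omega_Rk/(Rh_0)$. This proves (8).

*Step 5: Timed estimators.* We claim that
$$
\Sigma_R\le C\omega_R\frac{k}{R^{3/2}}\Big(1+\log_+\frac{R^{3/2}}k\Big).
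\tag{9}
$$
A one-terminal piece is covered by $O(\sqrt R)$ timed cells. These pieces and the nodes of $\Lambda$ therefore contribute at most $C\omega_Rk/R^{3/2}$. Put $h_0=\max\{\sqrt R,k/\sqrt R\}$, and divide the sources in two-terminal pieces into three classes.

(a) *Sources with $h\le\sqrt R$.* Fix a piece and a terminal. If $\lfloor j/\sqrt\ell\rfloor=i$, then $s\in[i\sqrt\ell,\ i\sqrt\ell+3\sqrt R]$. The number of possible values of $\lfloor\sqrt s\rfloor$ is $O(R^{1/4})$ for $i=0$, and at most $2+2\sqrt R\,(i\sqrt\ell)^{-1/2}$ for $i\ge1$. Summing over $i\le\sqrt\ell$ gives $O(\sqrt R)$ cells. This class contributes at most $C\omega_Rk/R^{3/2}$.

(b) *Sources with $\sqrt R<h\le h_0$.* This class is empty if $k\le R$. Otherwise the bound on $V_i$ shows that it contributes at most $C\omega_Rh_0/R=C\omega_Rk/R^{3/2}$.

(c) *Sources with $h>h_0$.* We may assume $h_0<R$. Fix the terminal $a$ and the node $w=w(v)$, and hence $j$. As $h$ increases beyond $h_0$, we need one initial cell, and then a new one only when $j+h$ is a perfect square. The total number of cells is thus at most
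$$
\sum_{j\le R}\Big(M_{j,\lceil h_0\rceil}+\sum_{\substack{h_0<h\le R\\ j+h\text{ a square}}}M_{j,h}\Big).
$$
For each $h\le R$, at most $\sqrt{2R}$ values of $j\le R$ make $j+h$ a square. By (6), the expected number of cells is at most
$$
\frac{Cn\omega_R}{R^2}\Big(\frac R{h_0}+\sqrt R\sum_{h_0<h\le R}\frac1h\Big)\le\frac{Cn\omega_R}{R^{3/2}}\Big(1+\log\frac R{h_0}\Big).
$$
Since $R/h_0\le R^{3/2}/k$, Lemma 1 completes the proof of (9).

*Step 6: Summing the scales.* With $z=R/\sqrt N$, we have
$$
\omega_RR^{-3/2}=N^{-3/4}\min\{z^{1/2},z^{-3/2}\},\qquad \omega_RR^{-1}=N^{-1/2}\min\{z,z^{-1}\}.
$$
The last factor in (9) is at most $(1+\log_+(N^{3/4}/k))(1+\tfrac32\log_+z)$. The sums of (7), (8) and (9) over powers of two are therefore bounded by constant multiples of the corresponding expressions at $R=\sqrt N$. Inserting them in (5), and using $\alpha_k^T\le1$, proves the proposition. ∎

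### F. Proof of Proposition 1

We count sources that lie beside a long path with short side branches. Choose $\eta\in(0,1/10)$ with $\theta(1+10\eta)\le1$. We then choose $\varepsilon$ small, $A$ large, and $N$ large, in this order. Put $g=\lfloor\varepsilon\sqrt N\rfloor$ and $\delta=N^{1/4}$. Constants do not depend on $\varepsilon$ or $A$ until these have been fixed.

*Step 1: A model neighborhood.* A *short tree* is a copy of $\mathcal T$ conditioned on $\mathrm{ht}\,\mathcal T\le g$, an event of probability $1-O(1/g)$. Each of its generations has mean size at most $2$. By Cauchy–Schwarz, its total size has second moment at most $Cg^3$.

Its mean size $\mu$ satisfies $\mu\asymp g$. For the lower bound, induction on $i$ using the Poisson offspring law gives
$$
\mathbb E[Z_i;\ \mathrm{ht}\,\mathcal T\le g]=\prod_{m=0}^i\mathbb P(\mathrm{ht}\,\mathcal T\le g-m),
$$
which is at least $c$ for $i\le g/2$.

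Set
$$
L_0=\Big\lfloor\frac{(1+2\eta)N}{2\mu}\Big\rfloor,\qquad L=\Big\lfloor\frac{(1+4\eta)N}{2\mu}\Big\rfloor .
$$
Then $L\asymp\sqrt N/\varepsilon$, and $L-L_0\ge10g$ for small $\varepsilon$.

For $0\le h\le g$, let $H_h$ consist of a *main path* $w_{-L},\dots,w_{L+1}$ and a pendant path of length $h$ from $w_0$ to a *tip* $v$. Write $z=w_{L+1}$. Attach independent short trees at all nodes of $H_h$ except $z$, call the result $\Gamma$, and put independent delays on its edges. For $u\in\Gamma$, let $w_{i(u)}$ be the nearest node of the main path and let $h(u)$ be the distance to it.

Define a *window* as follows. In the timed case, it is
$$
\{u:|i(u)|\le2\Delta,\ |h(u)-h|\le2\Delta\}.
$$
In the untimed case, we consider only $h\le h^*$, and the window is
$$
\{u:|i(u)|\le2\Delta,\ h(u)\le2h^*+4\Delta\}.
$$
Consider four conditions.

- **(G1)** The trees at $w_i$, $|i|\le L_0$, contain at least $N$ nodes in total. Moreover, $|\Gamma|\le(1+6\eta)N$, and each attached tree has fewer than $\eta N$ nodes.
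- **(G2)** At most $40(g+1)$ nodes are at distance $L$ from $w_0$.
- **(G3)** The window has at most $m_h$ nodes, where $m_h$ is ten times its expected size.
- **(G4)** $|d_\tau(v,u)-d(v,u)|\le\Delta-1$ for all $u\in\Gamma$.

The two total sizes in (G1) have means $(1+2\eta)N+O(g)$ and $(1+4\eta)N+O(\varepsilon^2N)$. The second moments of the sizes of the attached trees sum to at most $CLg^3\le C\varepsilon^2N^2$. By Chebyshev's inequality, (G1) fails with probability at most $C\varepsilon^2/\eta^2$.

The count in (G2) has mean at most $4(g+1)$. So (G2) and (G3) each fail with probability at most $1/10$.

For (G4), apply Kolmogorov's maximal inequality to the paths from $v$ to $w_{-L}$ and to $z$, and apply Lemma 4 to each attached tree. The failure probability is at most $CL/\Delta^2\le C/(\varepsilon A^2)$.

Fix $\varepsilon$ and then $A$ so that all four conditions hold with probability at least $1/2$. Constants may now depend on them. The window meets at most $4\Delta+1+h$ attached trees, and each has at most two expected nodes per generation. Hence
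$$
m_h\le C\delta(\delta+h)\quad\text{(timed)},\qquad m_h\le C(h^*)^2\quad\text{(untimed)}.
\tag{10}
$$

Call an embedding of $H_h$ in $G$ *good* if all $t_x$ with $x\ne z$ have height at most $g$ and the tree $\Gamma$ that they form with $H_h$ satisfies (G1)–(G3). We identify $H_h$ with its image. For a good embedding, $|t_z|\ge n-(1+6\eta)N\ge4\eta N$.

*Step 2: The algorithm on a good embedding.* Suppose that the tip $v$ is the source and that (G4) holds. At least $N$ nodes lie within distance $L_0+2g$ of $v$, so the $N$th infection occurs by time $L_0+2g+\Delta$. This is less than $L-\Delta$, because $\Delta=o(g)$. Hence $w_{-L},w_L\notin S$, and $S\cup\mathcal B\subseteq\Gamma$.

By (G1), the branch at $w_0$ containing $v$, if there is one, has at most $6\eta N<N$ nodes. Thus $w_0\in S$. Let $b_-=w_{i_-}$ and $b_+=w_{i_+}$ be the boundary nodes on the main path, with $i_-<0<i_+$.

If $b\in\mathcal B$ has infected neighbor $b'$, then $d_\tau(v,b')\le T\le d_\tau(v,b)$. By (G4),
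$$
|d(v,b)-T|\le\Delta\qquad\text{for all }b\in\mathcal B .
\tag{11}
$$
Put $\lambda=d(b_-,b_+)/2$. Every $u\in S$ satisfies
$$
d(u,b_-)+d(u,b_+)=2\lambda+2h(u),\qquad d(u,b_-)-d(u,b_+)=2i(u)-i_--i_+ .
\tag{12}
$$

In the timed case, (11) gives $v\in\mathcal C^T$. The distances from any $u\in\mathcal C^T$ to $b_\pm$ differ from those of $v$ by at most $2\Delta$. By (12), $\mathcal C^T$ lies in the window.

In the untimed case, (11) and (12) give $d^+(v)\le\lambda+h+2\Delta$, and $d^+(u)\ge\lambda+h(u)$ for all $u\in S$. Since $h\le h^*$, it follows that $v\in\mathcal C$. For $u\in\mathcal C$, the second identity in (12), applied to $u$ and to $v$, gives $|i(u)|\le2\Delta$. Also
$$
\lambda+h(u)\le d^+(v)+h^*+2\Delta\le\lambda+2h^*+4\Delta .
$$
So $\mathcal C$ lies in the window.

In both cases, the algorithm lists $v$ with conditional probability at least $\min\{1,k/m_h\}$.

*Step 3: Multiplicity.* We show that a node is the tip of at most $40(g+1)$ good embeddings, counting all $h$. Fix one, and let $\phi'$ be another with the same tip $v$.

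The node $\phi'(w_0)$ is within $2g$ of $w_0$ and has two branches of length at least $L$ that avoid $v$. A node of $\Gamma$ off the main path has at most one branch longer than $2g$. At $w_i$ with $|i|\le2g$, only the two branches along the main path are that long, and one of them contains $v$ unless $i=0$. Thus $\phi'(w_0)=w_0$.

Next, $\phi'(z)$ is at distance $L+1$ from $w_0$ and has at least $4\eta N$ descendants, itself included, when $G$ is rooted at $w_0$. By (G1), the only such node is $z$. Finally, (G2) leaves at most $40(g+1)$ choices for $\phi'(w_{-L})$. These images determine $\phi'$.

*Step 4: Counting.* In Lemma 2, the trees other than $\mathcal T_z$ all have height at most $g$ with probability at least $e^{-CL/g}\ge c$. Given this, (G1)–(G4) hold with probability at least $1/2$. By (2), $\mathcal T_z$ then has exactly the missing size with probability at least $cn^{-3/2}$. Therefore, for each $h$,
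$$
\mathbb E\sum_{\phi\text{ good}}\mathbb P\big(\text{(G4)}\mid G\big)\ge c\,\kappa_nn^{-3/2}\ge cn .
$$
Steps 2 and 3 now give
$$
\mathbb P(v^\star\in\mathcal L)\ge\frac c{\sqrt N}\sum_h\min\{1,k/m_h\},
\tag{13}
$$
where the sum is over $0\le h\le g$ in the timed case and over $0\le h\le\min\{g,h^*\}$ in the untimed case.

In the untimed case there are at least $ch^*$ terms, and $k\le(h^*)^2$. By (10), the right side of (13) is at least $ck/(h^*\sqrt N)$. This is the first order in (1).

In the timed case, put $y=kN^{-3/4}$. The right side of (13) is at least
$$
\frac c{\sqrt N}\sum_{h=0}^g\frac k{k+\delta^2+\delta h}\ge c\,y\log\Big(1+\frac c{y+N^{-1/4}}\Big).
$$
For $y\ge1$, this is at least a positive constant. For $y\le1$, we have $y+N^{-1/4}\le2y^{1/3}$, so it is at least $cy\log(e/y)$. ∎

### G. Proof of Theorem 2

The lower bounds on $k$ follow from Theorem 1, and the list $S$ gives the untimed upper bound. It remains to find $A,A'$ such that, for large $N$, the event
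$$
\mathcal F=\{v^\star\in\mathcal C^T,\ |\mathcal C^T|\le A'N^{3/4}\}
$$
has probability at least $\beta$.

*Step 1: Comparison with an infinite tree.* Let $G_\infty$ be a ray $v^\star=w_0,w_1,\dots$ with an independent copy of $\mathcal T$ attached at every node. This is the local limit of uniform random trees [16]. We claim that
$$
\mathbb P_G(\mathcal F^c)\le C\,\mathbb P_{G_\infty}(\mathcal F^c).
\tag{14}
$$

The event $\mathcal F$ depends only on $T$ and on the type $H$ of the subtree on $S\cup\mathcal B$, rooted at the source and with its boundary marked. Fix such an $H$, with $N$ unmarked nodes and $m\ge1$ marked leaves. Call an embedding *tight* if it sends the root to $v^\star$ and leaves a single-node tree $t_x$ at every unmarked $x$.

Given a tight embedding, the probability that its unmarked nodes form $S$ and that $T$ lies in a given set depends only on $H$. It therefore suffices to compare the expected numbers of tight embeddings. In $G$, Lemma 2 and (2) bound this number by
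$$
\frac{\kappa_n}n\,e^{-N}\cdot Cm(n-N)^{-3/2}\le C(1-\theta)^{-3/2}\,me^{-N}.
$$
In $G_\infty$ it equals $me^{-N}$. Indeed, there are $m$ choices for the marked leaf on the ray. An unmarked node that requires $q$ children off the ray has exactly that many with probability $e^{-1}/q!$, and they can be matched in $q!$ ways. This proves (14).

*Step 2: The infinite tree.* Let $r=\lceil a\sqrt N\rceil$, with $a$ large. By (2) and the height bound, each attached tree has at least $N$ nodes and height at most $r$ with probability at least $c/\sqrt N-C/r\ge c'/\sqrt N$. Considering the first $r$ trees shows that $|B(v^\star,2r)|\ge N$ with probability at least $1-e^{-c'a}$.

By Kolmogorov's inequality and Lemma 4, with probability at least $1-Ca/A^2$ we have $|d_\tau(v^\star,u)-d(v^\star,u)|\le\Delta-1$ throughout the trees at $w_0,\dots,w_{3r}$.

On these two events, the $N$th infection occurs by time $2r+\Delta<3r-\Delta$, so $w_{3r}\notin S$. As in (11), it follows that $v^\star\in\mathcal C^T$.

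Let $b$ be the boundary node on the ray. A node $u\in S$ at depth $h$ in the tree at $w_i$ satisfies $d(u,b)-d(v^\star,b)=h-i$. Thus every $u\in\mathcal C^T$ has $i<3r$ and $|h-i|\le2\Delta$. The expected number of nodes of $G_\infty$ with these two properties is at most $3r(4\Delta+1)\le CaAN^{3/4}$. By Markov's inequality,
$$
\mathbb P_{G_\infty}(\mathcal F^c)\le e^{-c'a}+Ca/A^2+CaA/A' .
$$
Choose $a$, then $A$, then $A'$ large enough that the right side of (14) is at most $1-\beta$. ∎
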